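# Two-Sided Bounds for the Superlinear Convergence of MINRES with a Dense Bulk and Arbitrarily Many Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence curve of MINRES is determined up to a constant factor for symmetric matrices whose spectrum consists of a bulk, filling finitely many intervals, and of outliers. We assume that the bulk acts as a continuous weight on polynomials of the current degree, and that the outliers do not outweigh it near its endpoints. The residual norm is then bounded above and below by multiples of one explicit expression. The constants depend on the bulk and on these two assumptions, but not on the step, the number of outliers, their mutual distances or their distance from the origin. For sufficiently small outliers the formula locates every plateau. A second two-sided bound, with constants depending also on the norm of the matrix, expresses the progress of the iteration through the harmonic Ritz values outside the bulk.

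## 1 Introduction

The MINRES method [12] solves

$$Ax=b,$$

with $A$ symmetric, nonsingular and possibly indefinite, by minimizing the residual norm over a Krylov subspace. Its convergence curve often has slow phases, after which it steepens. Simoncini and Szyld [16] showed that once a harmonic Ritz value is close to an eigenvalue, the residual is bounded by that of a process from which this eigenvalue is missing. Their result is an upper bound, and it is a posteriori. It does not say when the acceleration will occur, or whether convergence of the harmonic Ritz values is needed for it.

We answer both questions in the setting of the examples in [16], namely a dense bulk $E$ together with outliers $\lambda_1,\dots,\lambda_k$. Under the assumptions (B) and (O) of Section 2, we prove that at every step

$$\|r_m\|^2\asymp\rho^{2m}\,\frac{\tau_m}{\tau_m(0)}.$$

Here $\rho$ is the asymptotic convergence factor of $E$, and $\tau_m$, $\tau_m(0)$ are explicit sums of positive terms built from the Green function of $E$. The implied constants do not depend on $m$ or $k$, and the outliers may cluster or approach the origin. The formula therefore describes the transient as well as the final rate.

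Section 2 states the assumptions and Section 3 reviews earlier bounds. The formula is proved in Section 4. It is used in Section 5 to locate the plateaus and the onset of the fast phase. Section 6 gives the two-sided bound in terms of harmonic Ritz values, and revisits the examples of [16].

Rounding errors are not considered, and we do not compute the constants.

## 2 Review and preliminaries

Let $r_0$ be the initial residual, scaled so that $\|r_0\|=1$. Let $\mathcal K_m=\mathrm{span}\{r_0,\dots,A^{m-1}r_0\}$, and let $\Pi_m$ denote the polynomials of degree at most $m$. The MINRES residual is $r_m=p_m(A)r_0$, where $p_m$ minimizes $\|p(A)r_0\|$ over $p\in\Pi_m$ with $p(0)=1$. The roots $\theta_1^{(m)},\dots,\theta_m^{(m)}$ of $p_m$ are the *harmonic Ritz values* [11]. They are real, and we count a root at infinity if $\deg p_m<m$.

Let $\mu$ be the spectral measure of $r_0$, so that $\|p(A)r_0\|^2=\int p^2d\mu$. For a measure $\eta$ put

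$$K_m^\eta(x)=\max\Big\{p(x)^2:\ p\in\Pi_m,\ \int p^2d\eta\le1\Big\}.$$

Then $\|r_m\|^2=1/K_m^\mu(0)$.

Fix a union $E=E_0\cup\dots\cup E_\ell$ of disjoint nondegenerate compact intervals with $0\notin E$. Let $g(x,y)$ be the Green function of $\Omega=\overline{\mathbb C}\setminus E$, set equal to zero on $E$, and put

$$g(x)=g(x,\infty),\qquad \rho=e^{-g(0)}.$$

We write $\omega_y$ for the harmonic measure on $E$ seen from $y$, and $d(x)$ for the distance from $x$ to the nearest endpoint of $E$. The densities of $\omega_0$ and $\omega_\infty$ are comparable to $d(x)^{-1/2}$.

We split

$$\mu=\mu_E+\nu,\qquad \nu=\sum_{j=1}^k w_j\delta_{\lambda_j},\qquad w_j>0,$$

where $\mu_E$ is the restriction of $\mu$ to $E$. The *outliers* $\lambda_j\notin E$ are distinct. We denote by $z_j$ the normalized projection of $r_0$ onto the eigenspace of $\lambda_j$.

Fix $\gamma\in(-1,1)$ and let $d\sigma=d(x)^\gamma dx$ on $E$. Our assumptions are the following.

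**(B)** *The bulk is dense at degree $m$.* For some $0<\alpha\le1\le\beta$,

$$\alpha\int p^2d\sigma\le\int p^2d\mu_E\le\beta\int p^2d\sigma\qquad\text{for all }p\in\Pi_m .$$

**(O)** *The outliers do not outweigh the bulk at its endpoints.* For some $M$,

$$\sum_{d(\lambda_j)\le t}w_j\le M\min(t,1)^{1+\gamma}\qquad\text{for all }t>0 .$$

If all outliers are at distance at least $d_0$ from $E$, then (O) holds with $M=\min(d_0,1)^{-1-\gamma}$, whatever their number and weights. It also allows outliers that accumulate at $E$.

Condition (B) says that the iteration has not yet resolved the individual eigenvalues of the bulk. For example, suppose that $\mu_E$ and $f\,dx$ differ by at most $\epsilon$ on every interval, with $f$ bounded above and below on $E$. Integration by parts and the inequalities of Markov and Nikolskii give

$$\Big|\int p^2d\mu_E-\int_E p^2f\,dx\Big|\le C\epsilon(m+1)^2\int_Ep^2dx .$$

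Thus (B) holds with $\gamma=0$ for $m+1\le c\,\epsilon^{-1/2}$. If instead each interval contains $n$ equally weighted Chebyshev points, Gauss quadrature gives (B) with $\gamma=-1/2$ for all $m<n$. Finally, for $\gamma=-1/2$ the right inequality in (B) holds for *every* matrix, with $\beta=C(m+1)$.

We write $X\asymp Y$ if $cY\le X\le CY$. The letters $c,C$ denote positive constants, whose dependence is specified in each section.

## 3 Known bounds for the residual norm

The classical treatment of outliers places a root of the polynomial at each of them, and uses a Chebyshev polynomial on the bulk; see [2] and [16, Proposition 1]. A potential-theoretic discussion of the resulting delay is given in [7]. For one interval, with outliers between it and the origin, Beckermann and Helart [3, Corollary 1.6] evaluated this construction up to a universal factor. The construction gives upper bounds only, and it does not describe the steps at which the iteration has found only part of the outliers.

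The bounds of [18] for Conjugate Gradients and of [16] for MINRES use Ritz and harmonic Ritz values, respectively. Those of [15] use angles to invariant subspaces. All three are one-sided and a posteriori. The theory of Beckermann and Kuijlaars [4] is a priori, but it concerns $m$th roots of the error along sequences of matrices.

The closest two-sided results are asymptotic formulas for orthogonal polynomials on several intervals. They are due to Widom [19] and, with point masses, to Peherstorfer and Yuditskii [14] and Christiansen, Simon and Zinchenko [5]. Ding and Trogdon [6] applied formulas of this type to Conjugate Gradients and MINRES. These results let $m\to\infty$ with the outliers fixed, so they describe the iteration after its plateaus have ended. What is new here is uniformity in the outliers at every finite $m$.

We take the Hardy spaces of Section 4 from [19] and [14]. Muckenhoupt and Carleson conditions, which correspond to our restriction on $\gamma$ and to (O), appear together in the scattering theory of [13]. The sums $\tau_m$ have the form of the multi-soliton tau functions of the Toda lattice [17]. Lemma 1 is a qualitative version of Fay's determinant identity [8], for which we give a direct proof.

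## 4 A two-sided a-priori bound

In this section the constants depend only on $E$, $\gamma$ and $M$. Put

$$v_j=\frac{w_j}{\min(d(\lambda_j),1)^{1+\gamma}},$$

and note that $v_j\le M$ by (O). For $J\subset\{1,\dots,k\}$ define

$$T_m(J)=\prod_{j\in J}v_je^{2mg(\lambda_j)}\prod_{\substack{i,j\in J\\ i<j}}e^{-2g(\lambda_i,\lambda_j)},\qquad T_m(\emptyset)=1,$$

and

$$\tau_m=\sum_JT_m(J),\qquad \tau_m(x)=\sum_JT_m(J)\prod_{j\in J}e^{-2g(x,\lambda_j)},\qquad \tau_m^{(j)}=\sum_{J\not\ni j}T_m(J).$$

**Theorem 1.** *Assume (B) at degree $m\ge0$, and (O). Then*

$$c\,\alpha\,\rho^{2m}\frac{\tau_m}{\tau_m(0)}\le\|r_m\|^2\le C\beta\,\rho^{2m}\frac{\tau_m}{\tau_m(0)},\tag{1}$$

*and, for every $j$,*

$$c\,\alpha\,\frac{\tau_m^{(j)}}{\tau_m}\le\sin^2\angle(z_j,\mathcal K_{m+1})\le C\beta\,\frac{\tau_m^{(j)}}{\tau_m}.\tag{2}$$

*The upper bounds need only the right inequality in (B). Each $v_j$ may be multiplied by its own factor in $[1/\Lambda,\Lambda]$, in which case the constants depend also on $\Lambda$.*

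One may regard $J$ as a random set of outliers that have been found, drawn with probability $T_m(J)/\tau_m$. By (2), the squared sine for $z_j$ is comparable to the probability that $j\notin J$. By (1), each outlier found costs the factor $e^{g(0,\lambda_j)}$, and the squared costs are combined in a harmonic mean.

For the proof we enlarge $\Pi_m$ to a Hardy space in which the minimization can be carried out. We then show that the enlargement costs only a constant.

We use multivalued analytic functions on $\Omega$ with single-valued modulus. Continuation around $E_i$ multiplies such a function by $e^{2\pi\mathrm i\chi_i}$, and $\chi=(\chi_1,\dots,\chi_\ell)\in\mathbb T^\ell=\mathbb R^\ell/\mathbb Z^\ell$ is its *character*. Let $H^2_\chi$ be the Hilbert space of those $f$ of character $\chi$ for which $|f|^2$ has a harmonic majorant. Its norm is given by

$$\|f\|^2=\tfrac12\int_E(|f_+|^2+|f_-|^2)\,d\omega_\infty,$$

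where $f_\pm$ are the boundary values from above and below. We need two standard facts [19], [5].

* For $y\in\Omega$ there is a function $B_y$ with $|B_y|=e^{-g(\cdot,y)}$. With a suitable orientation, its character is $\chi_y=(\omega_y(E_i))_{i=1}^\ell$. Multiplication by $B_y$ maps $H^2_{\chi-\chi_y}$ isometrically onto the functions in $H^2_\chi$ that vanish at $y$.
* Every $\chi$ is the character of a function $u_\chi$ with $|u_\chi|\asymp1$, and $|u_\chi|\to1$ uniformly as $\chi\to0$. One obtains $u_\chi$ by exponentiating a combination of the harmonic measures and their conjugates, whose period matrix is nonsingular.

Let $k_\chi(y)$ be the squared norm of evaluation at $y$ in $H^2_\chi$. By the second fact it is continuous in $\chi$, and $k_\chi(y)\asymp k_{\chi'}(y)$ uniformly in $\chi,\chi',y$. Define

$$\bar k(y)=\exp\int_{\mathbb T^\ell}\log k_\chi(y)\,d\chi .$$

**Lemma 1.** *Let $y_1,\dots,y_n\in\Omega$ be distinct. The Gram determinant of the evaluations at these points in $H^2_\chi$ is comparable to*

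$$\prod_i\bar k(y_i)\prod_{i<j}e^{-2g(y_i,y_j)},$$

*with constants that depend only on $E$, and in particular not on $n$.*

*Proof.* For a sequence $Y=(y_1,\dots,y_n)$ put $\chi_Y=\sum_i\chi_{y_i}$ and

$$c_\chi(Y)=\prod_{i=1}^nk_{\chi-\chi_{y_1}-\dots-\chi_{y_{i-1}}}(y_i).$$

A Gram determinant is the product of the squared norms of the functionals, each restricted to the common kernel of the preceding ones. By the first fact, ours equals $c_\chi(Y)\prod_{i<j}e^{-2g(y_i,y_j)}$.

The case $n=2$ shows that $k_\chi(x)k_{\chi-\chi_x}(y)$ is symmetric in $x$ and $y$. Hence $c_\chi(Y)$ does not depend on the order of the points, even if some are repeated. Concatenating two sequences $Y,Z$ in both orders gives

$$\frac{c_{\chi-\chi_Z}(Y)}{c_\chi(Y)}=\frac{c_{\chi-\chi_Y}(Z)}{c_\chi(Z)}.\tag{3}$$

If $\ell=0$ there is only one character and we are done. Otherwise fix a closed disk $\Delta\subset\Omega$. The harmonic functions $1,\omega_y(E_1),\dots,\omega_y(E_\ell)$ are linearly independent on $\Omega$, hence on $\Delta$. The directional derivatives of $y\mapsto\chi_y$ at interior points of $\Delta$ therefore span $\mathbb R^\ell$. So the map $Z\mapsto\chi_Z$ from $\Delta^\ell$ to $\mathbb T^\ell$ is a submersion at some point, and its image contains a ball. Finitely many copies of a ball add up to the whole torus. Thus there is $N=N(E)$ such that every character equals $\chi_Z$ for some $Z\in\Delta^N$.

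For such $Z$, the right side of (3) is a product of $N$ ratios, each comparable to $1$. Hence $c_\chi(Y)\asymp c_{\chi'}(Y)$ for all $\chi,\chi'$, uniformly in $Y$. By translation invariance, the mean of $\log c_{\chi'}(Y)$ over $\chi'$ is $\sum_i\log\bar k(y_i)$. □

Let $S$ be the outer function on $\Omega$ with $|S_\pm|^2=d\sigma/d\omega_\infty$. For $m\ge-1$, let $\mathcal H_m$ be the space of single-valued meromorphic functions $F$ on $\Omega$ such that $B_\infty^mSF$ belongs to $H^2_\chi$, where $\chi$ is the character of $B_\infty^mS$. The norm inherited from $H^2_\chi$ is

$$\|F\|^2=\tfrac12\int_E(|F_+|^2+|F_-|^2)\,d\sigma .$$

Clearly $\Pi_m\subset\mathcal H_m$. Put $s(x)=\bar k(x)/|S(x)|^2$.

**Lemma 2.** *For real $x\notin E$ we have $s(x)\asymp\min(d(x),1)^{-1-\gamma}$. Moreover, if (O) holds and $m\ge0$, every $F\in\mathcal H_m$ can be written as $F=p+h$ with $p\in\Pi_m$ and*

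$$\|h\|^2+\int|h|^2d\nu\le C\|F\|^2,\qquad |h(x)|^2\le Cs(x)\|F\|^2\quad(x\in\mathbb R\setminus E).$$

*Proof.* We first identify $\mathcal H_{-1}$ with the space of Cauchy integrals

$$h(z)=\frac1{2\pi\mathrm i}\int_E\frac{\phi(t)}{t-z}\,dt,\qquad \phi=h_+-h_-\in L^2(\sigma),\qquad \|h\|\asymp\|\phi\|_{L^2(\sigma)}.\tag{4}$$

A function $h\in\mathcal H_{-1}$ is of Smirnov class and vanishes at infinity. Its boundary values lie in $L^2(\sigma)$, which is contained in $L^1(dx)$ since $\gamma<1$. After each interval is opened by the Joukowski map, Smirnov's theorem shows that $h\,dz$ is of class $H^1$ near each boundary circle. Cauchy's formula then gives the representation.

The bound $\|\phi\|_{L^2(\sigma)}\le2\|h\|$ is trivial. The reverse bound follows from Plemelj's formulas, because $d(x)^\gamma$ is an $A_2$ weight and the Hilbert transform is bounded on $L^2$ with such a weight [10]. Finally, smooth $\phi$ supported in the interior of $E$ give bounded functions $h$. By density, every $\phi\in L^2(\sigma)$ occurs.

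Now let $F\in\mathcal H_m$, let $p$ be its polynomial part at infinity, and put $h=F-p$. Then $h\in\mathcal H_{-1}$ and $\phi=F_+-F_-$, so $\|h\|\le C\|F\|$.

For $m=0$, it follows that the norm of $F=p+h$ is equivalent to $|p|+\|\phi\|_{L^2(\sigma)}$. The squared norm of evaluation at $x$ in $\mathcal H_0$, which is comparable to $s(x)$, is therefore comparable to

$$1+\int_E\frac{d(t)^{-\gamma}}{(t-x)^2}\,dt\asymp\min(d(x),1)^{-1-\gamma}.$$

This proves the estimate for $s(x)$ and, since $h\in\mathcal H_0$, the one for $h(x)$.

For $t\in E$ and real $x\notin E$ we have $|t-x|\ge\frac12(d(t)+d(x))$. Hence $|h(x)|\le\Phi(d(x))$, where

$$\Phi(u)=\frac1\pi\int_E\frac{|\phi(t)|}{u+d(t)}\,dt .$$

Since $\Phi$ is decreasing, we may apply (O) to its level sets and obtain

$$\sum_jw_j\Phi(d(\lambda_j))^2\le M(1+\gamma)\int_0^1\Phi(u)^2u^\gamma du .$$

For $|\gamma|<1$, the operator with kernel $1/(u+t)$ is bounded on $L^2((0,\infty),t^\gamma dt)$ [9, Theorem 319]. Applying this to each half of each interval $E_i$ bounds the last integral by $C\|\phi\|^2_{L^2(\sigma)}$. □

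*Proof of Theorem 1.* For real $x$ outside $E$ and different from the outliers, let

$$\hat K_m(x)=\max\Big\{|F(x)|^2:\ F\in\mathcal H_m,\ \|F\|^2+\int|F|^2d\nu\le1\Big\}.$$

We claim that

$$K_m^{\sigma+\nu}(x)\le\hat K_m(x)\le C\big(K_m^{\sigma+\nu}(x)+s(x)\big).\tag{5}$$

The first inequality holds because $\Pi_m\subset\mathcal H_m$. For the second, write an admissible $F$ as $p+h$. Lemma 2 gives $\int|p|^2d(\sigma+\nu)\le C$ and $|h(x)|^2\le Cs(x)$, which proves (5).

Next we evaluate $\hat K_m$. By Lemma 2, the numbers $u_j=v_j/s(\lambda_j)$ satisfy $u_j\asymp w_j$. This remains true if the $v_j$ are multiplied by bounded factors as in the statement. Replacing $w_j$ by $u_j$ changes the norm, and hence $\hat K_m(x)$, by a bounded factor.

Let $\Gamma$ be the Gram matrix of the evaluations at $\lambda_1,\dots,\lambda_k,x$ in $\mathcal H_m$. Let $\Gamma_1$ be its leading $k\times k$ block, $q$ the rest of its last column, and $U=\mathrm{diag}(u_j)$. The Woodbury formula and expansion in principal minors give

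$$\hat K_m(x)\asymp\Gamma_{xx}-q^*(U^{-1}+\Gamma_1)^{-1}q=\frac{\sum_J\det\Gamma[J\cup\{x\}]\prod_{j\in J}u_j}{\sum_J\det\Gamma[J]\prod_{j\in J}u_j}.$$

Evaluation at $y$ in $\mathcal H_m$ is evaluation in $H^2_\chi$ multiplied by a factor of modulus $e^{mg(y)}/|S(y)|$. Lemma 1 therefore applies to every minor, with the same constants. As all terms are positive,

$$\hat K_m(x)\asymp s(x)\,e^{2mg(x)}\,\frac{\tau_m(x)}{\tau_m}.\tag{6}$$

At $x=0$ we have $s(0)\asymp1$ and $K_m^{\sigma+\nu}(0)\ge1/(\sigma(E)+1)$. So (5) gives $K_m^{\sigma+\nu}(0)\asymp\hat K_m(0)$. By (B), $\|r_m\|^2$ lies between $\alpha/K_m^{\sigma+\nu}(0)$ and $\beta/K_m^{\sigma+\nu}(0)$. This proves (1).

For (2), let $\nu_j=\nu-w_j\delta_{\lambda_j}$. Then

$$\sin^2\angle(z_j,\mathcal K_{m+1})=\min_{p\in\Pi_m}\Big[(1-\sqrt{w_j}\,p(\lambda_j))^2+\int p^2d(\mu_E+\nu_j)\Big].$$

Replacing $\mu_E$ by $\sigma$ costs the factors $\alpha$ and $\beta$, and the new minimum equals $1/(1+w_jK_m^{\sigma+\nu_j}(\lambda_j))$. Apply (5) and (6) to $\nu_j$ at $x=\lambda_j$. Since $w_js(\lambda_j)\asymp v_j\le C$, the additive term in (5) is absorbed by the $1$, and

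$$1+w_jK_m^{\sigma+\nu_j}(\lambda_j)\asymp1+v_je^{2mg(\lambda_j)}\frac{\tau_m(\lambda_j)}{\tau_m^{(j)}}=\frac{\tau_m}{\tau_m^{(j)}}.$$

Here the terms of $\tau_m(\lambda_j)$ with $j\in J$ vanish, because $g(\lambda_j,\lambda_j)=\infty$. □

## 5 Plateaus and the onset of fast convergence

In this section the constants depend also on $\alpha$ and $\beta$. Put

$$D=\prod_{j=1}^ke^{g(0,\lambda_j)},\qquad X_m=\frac{\|r_m\|}{\rho^mD}.$$

The ratio $\tau_m/\tau_m(0)$ is at most $D^2$, and it tends to $D^2$ as $m\to\infty$. Thus $X_m\le C$, and at every later step $m'$ at which (B) holds,

$$\|r_{m'}\|\le CX_m^{-1}\rho^{m'-m}\|r_m\| .$$

So $1/X_m$ measures the delay still to come. Once $X_m$ is of order one, the iteration proceeds at least at the rate of the bulk alone. The next result predicts when this happens.

**Corollary 1.** *Assume (B) at degree $m$, and (O). Put*

$$m_j=\frac{\frac12\log(1/v_j)+g(0,\lambda_j)+\sum_{i\ne j}g(\lambda_i,\lambda_j)}{g(\lambda_j)},\qquad \epsilon_m=\sum_{j=1}^ke^{2g(\lambda_j)(m_j-m)}.$$

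*Then*

$$c\,e^{-\epsilon_m}\le X_m^2\le C\Big(\frac1{1+\epsilon_m}+\max_je^{-2g(0,\lambda_j)}\Big).$$

*Proof.* Divide the term of $\tau_m(0)$ indexed by the complement of a set $H$ by the term indexed by $\{1,\dots,k\}$. The quotient is

$$c_H=\prod_{j\in H}e^{2g(\lambda_j)(m_j-m)}\prod_{i<j\text{ in }H}e^{-2g(\lambda_i,\lambda_j)}.$$

By (1),

$$X_m^2\asymp\frac{\sum_Hc_H\prod_{j\in H}e^{-2g(0,\lambda_j)}}{\sum_Hc_H}.$$

Now use $c_\emptyset=1$ and $1+\epsilon_m\le\sum_Hc_H\le e^{\epsilon_m}$. □

For outliers near the origin the maximum in the upper bound is small, so the fast phase starts when $\epsilon_m$ drops to order one. For fixed $k$ this is at step $\max_jm_j+O(1)$.

For very small outliers the whole curve takes a simple form. Put $\xi=\lim_{x\to0}e^{-g(0,x)}/|x|$. For $0\le i<k$ let

$$h_i=\min_q\int q^2d\nu,\qquad \tilde h_i=\min_q\int x^2q^2d\nu,$$

where $q$ ranges over the monic polynomials of degree $i$. Define

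$$t_i=\frac{\log\big(1/(\xi^{2i}h_i)\big)}{2g(0)},\qquad t_i'=\frac{\log\big(1/(\xi^{2i+2}\tilde h_i)\big)}{2g(0)}.$$

**Corollary 2.** *There is $\delta_0=\delta_0(E)>0$ with the following property. Suppose that all $|\lambda_j|\le\delta\le\delta_0$, that $k^2\delta\le1$ and $m\delta\le1$, and that (B) holds at degree $m$. Then*

$$t_0<t_0'\le t_1<t_1'\le\dots\le t_{k-1}<t_{k-1}',\qquad \|r_m\|\asymp\rho^{\,m-P(m)},$$

*where $P(m)$ is the length of the part of $\bigcup_i[t_i,t_i']$ to the left of $m$. If $m\in[t_i,t_i']$, then*

$$\|r_m\|^2\asymp\min\Big\{\int p^2d\nu:\ p\in\Pi_i,\ p(0)=1\Big\}.$$

*The total length of the $k$ plateaus $[t_i,t_i']$ is $g(0)^{-1}\sum_j\log(1/(\xi|\lambda_j|))$.*

*Proof.* Choose $\delta_0\le\min(d(0),1/\xi)/2$. Then (O) holds with $M$ depending only on $E$ and $\gamma$. On $[-\delta,\delta]$ we have

$$g(x)=g(0)+O(\delta),\qquad e^{-g(x,y)}=\xi|x-y|e^{O(\delta)}.$$

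Since $m\delta\le1$, the last assertion of Theorem 1 lets us replace $v_je^{2mg(\lambda_j)}$ by $w_j\rho^{-2m}$. Since $k^2\delta\le1$, the factors $e^{O(\delta)}$ change each term of $\tau_m$ and $\tau_m(0)$ by a bounded factor.

By Heine's formula,

$$\sum_{|J|=i}\ \prod_{j\in J}w_j\prod_{j<l\text{ in }J}(\lambda_j-\lambda_l)^2=h_0\cdots h_{i-1},$$

and likewise for the measure $x^2d\nu$. Put $y_i=\rho^{-2m}\xi^{2i}h_i$ and $\tilde y_i=\rho^{-2m}\xi^{2i+2}\tilde h_i$. Then

$$\|r_m\|^2\asymp\rho^{2m}\,\frac{\sum_{i=0}^ky_0\cdots y_{i-1}}{\sum_{i=0}^k\tilde y_0\cdots\tilde y_{i-1}}.$$

The definitions give $h_{i+1}\le\tilde h_i\le\delta^2h_i$, so $y_{i+1}\le\tilde y_i\le y_i/4$. This proves the ordering of the $t_i$ and $t_i'$. It also shows that each sum is at most four times its largest term. The largest terms are $\prod_i\max(1,y_i)$ and $\prod_i\max(1,\tilde y_i)$. As $y_i=\rho^{-2(m-t_i)}$ and $\tilde y_i=\rho^{-2(m-t_i')}$, we obtain $\|r_m\|\asymp\rho^{m-P(m)}$.

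On $[t_i,t_i']$ the square of this expression equals $h_0\cdots h_i/(\tilde h_0\cdots\tilde h_{i-1})$. This ratio of Hankel determinants is the Schur complement that gives the stated minimum. Finally, Heine's formula with $i=k$ gives $\prod_i\tilde h_i/h_i=\prod_j\lambda_j^2$, and hence the total length. □

Thus the heights of the plateaus are the successive residual norms of MINRES applied to the outliers alone. Each step of that small process appears as one plateau of the full process. The right-hand side affects the positions and individual lengths of the plateaus, but not their total length.

## 6 A two-sided a-posteriori bound

We now turn to the harmonic Ritz values. Put

$$D_m=\prod_{i=1}^me^{g(0,\theta_i^{(m)})}.$$

Only those outside $E$ contribute to this product. Condition (O) is not needed in the next theorem, so the spectrum outside $E$ is arbitrary.

**Theorem 2.** *Assume the left inequality in (B) at degree $m+1$. Then, with constants depending only on $E$ and $\gamma$,*

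$$c\sqrt\alpha\,\rho^mD_m\le\|Ar_m\|\le C\frac{\|A\|}{\sqrt\alpha}\,\rho^mD_m .\tag{7}$$

*If $m\ge1$, then, with constants depending also on $\alpha$ and $\|A\|$,*

$$\|r_{m-1}\|^2-\|r_{m+1}\|^2\asymp\rho^{2m}D_m^2 .\tag{8}$$

Let $\varphi_n$ be the orthonormal polynomials of $\mu$. They satisfy the Lanczos recurrence

$$x\varphi_n=a_{n+1}\varphi_{n+1}+e_n\varphi_n+a_n\varphi_{n-1},\qquad 0<a_n\le\|A\|,\quad |e_n|\le\|A\|.$$

Put $K_m(x,y)=\sum_{n\le m}\varphi_n(x)\varphi_n(y)$. For a polynomial $P$, let

$$G(P)=\exp\int\log|P|\,d\omega_0$$

be its geometric mean on $E$. The following lemma requires no assumption on the bulk. The quadrature argument in its proof is classical [1].

**Lemma 3.** *Let $(P,Q)$ be obtained from $(\varphi_{m+1},\varphi_m)$ by a plane rotation. Then $a_{m+1}G(P)G(Q)\ge c$, where $c>0$ depends only on $E$.*

*Proof.* Write $a=a_{m+1}$. The Christoffel–Darboux formula is invariant under rotations, so

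$$a\big(P(x)Q(y)-Q(x)P(y)\big)=(x-y)K_m(x,y).$$

Hence $f=P/Q$ maps the upper half-plane into itself, and $f'(x)=K_m(x,x)/(aQ(x)^2)$ on the real line.

If $f(x)=f(y)$ and $x\ne y$, then $K_m(x,y)=0$, so $K_m(\cdot,x)$ and $K_m(\cdot,y)$ are orthogonal in $L^2(\mu)$. Bessel's inequality for the constant function gives, for every real $t$,

$$\sum_{x:\,f(x)=t}\frac1{K_m(x,x)}\le1 .$$

Put $\zeta=1/|f(\mathrm i)|$ and $R=\zeta P^2+Q^2/\zeta$. Integrating the last inequality against $\zeta\,dt/(1+\zeta^2t^2)$ and substituting $t=f(x)$, we get

$$\int_{\mathbb R}\frac{dx}{aR(x)}\le\pi .$$

Let $\omega_0'$ be the density of $\omega_0$. By Jensen's inequality, $\int\log\big(1/(aR\omega_0')\big)\,d\omega_0\le\log\pi$. Therefore $\int\log(aR)\,d\omega_0\ge-C$.

The function $\log(\zeta f)$ is analytic in the upper half-plane. Its imaginary part lies in $(0,\pi)$ and its real part vanishes at $\mathrm i$. By the M. Riesz theorem on conjugate functions,

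$$\int_{\mathbb R}\big|\log|\zeta f|\big|^3\frac{dx}{1+x^2}$$

is bounded by an absolute constant. Since $\omega_0'\in L^{3/2}(E)$, Hölder's inequality gives $\int\big|\log|\zeta f|\big|\,d\omega_0\le C$. The lemma now follows from

$$R=|PQ|\big(|\zeta f|+|\zeta f|^{-1}\big)\le2|PQ|\,e^{|\log|\zeta f||}.\qquad\square$$

*Proof of Theorem 2.* For $P\in\Pi_{m+1}$, Jensen's inequality and (B) give

$$G(P)^2\le C\int P^2d\sigma\le\frac C\alpha\int P^2d\mu .$$

The polynomials $P,Q$ of Lemma 3 have unit norm in $L^2(\mu)$, so $G(P),G(Q)\le C\alpha^{-1/2}$. Combining this with the lemma, we find

$$\frac{c\sqrt\alpha}{\|A\|}\le G(P)\le\frac C{\sqrt\alpha},\qquad a_{m+1}\ge c\alpha .\tag{9}$$

The residual polynomial is $p_m=\|r_m\|^2K_m(\cdot,0)$. Thus

$$xp_m(x)=a_{m+1}\|r_m\|^2\big(\varphi_m(0)\varphi_{m+1}(x)-\varphi_{m+1}(0)\varphi_m(x)\big).\tag{10}$$

In particular, $xp_m=\|Ar_m\|\,P$ for one of the polynomials $P$ in Lemma 3.

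The function $\log|1-z/\theta|+g(z,\theta)-g(z)$ is harmonic in $\Omega$, and is the Poisson integral of its boundary values $\log|1-x/\theta|$. Evaluating it at $z=0$ gives $G(1-x/\theta)=\rho\,e^{g(0,\theta)}$. This also holds for $\theta\in E$ and $\theta=\infty$. Hence $G(p_m)=\rho^mD_m$, and

$$\|Ar_m\|=\frac{G(x)\,\rho^mD_m}{G(P)}.$$

Since $G(x)$ depends only on $E$, (7) follows from (9).

From now on the constants may depend on $\alpha$ and $\|A\|$. By (9) at all lower degrees, $a_n\asymp1$ for $1\le n\le m+1$. Put $N_n=\varphi_n(0)^2+\varphi_{n+1}(0)^2$. Then (10) gives

$$\|Ar_n\|^2\asymp\|r_n\|^4N_n\qquad(n\le m).\tag{11}$$

The recurrence at $x=0$ gives $\varphi_{n+1}(0)^2\le C(\varphi_n(0)^2+\varphi_{n-1}(0)^2)$. Since $\|r_n\|^{-2}=\sum_{i\le n}\varphi_i(0)^2$, it follows that

$$\|r_{n+1}\|\asymp\|r_n\|\quad(0\le n\le m),\qquad \|Ar_n\|\le C\|Ar_{n-1}\|\quad(1\le n\le m).\tag{12}$$

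Finally,

$$\|r_{m-1}\|^2-\|r_{m+1}\|^2=\|r_{m-1}\|^2\|r_{m+1}\|^2N_m\asymp\|Ar_m\|^2,$$

and (8) follows from (7). □

Together, the two theorems show that convergence of the harmonic Ritz values, as measured by $D_m/D$, is necessary as well as sufficient for the fast phase.

**Corollary 3.** *Assume (O), and (B) at degree $m+L$ for an integer $L\ge1$. Then, with constants depending only on $E,\gamma,M,\alpha,\beta$ and $\|A\|$,*

$$c\,\frac{D_m}D\le X_m\le C\rho^L+C^L\,\frac{D_m}D .$$

*Proof.* The first inequality follows from (7) and $\|Ar_m\|\le\|A\|\,\|r_m\|$. For $m\le n<m+L$, (11) gives

$$\|r_n\|^2-\|r_{n+1}\|^2\le\|r_n\|^4N_n\le C\|Ar_n\|^2 .$$

Summing and using (12), we obtain $\|r_m\|\le\|r_{m+L}\|+C^L\|Ar_m\|$. Now $\|r_{m+L}\|\le C\rho^{m+L}D$ by Theorem 1, and $\|Ar_m\|\le C\rho^mD_m$ by Theorem 2. □

If $X_m\ge\epsilon$, we may choose $L$ with $C\rho^L\le\epsilon/2$. Provided (B) holds at degree $m+L$, the ratio $D_m/D$ is then bounded below in terms of $\epsilon$ and the constants.

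Near the origin $e^{g(0,x)}\asymp1/|x|$. For a fixed number of small outliers, $D_m/D$ therefore compares the product of their moduli with that of the small harmonic Ritz values. What matters is agreement up to a constant *factor*, and no separation between the outliers is involved. The quotient $|\theta_1^{(m)}|/|\lambda_1|$ in [16, Theorem 1] thus reflects a real delay.

We end by evaluating the formulas for the two examples of [16], with zero initial guess. The numbers are approximate values of our expressions. They are not certified bounds, since the constants are not explicit and the bulk in these examples is only moderately dense. In both cases $E=[-10,-1]\cup[1,\sqrt{10}]$, for which $g(0)\approx0.18$ and $\xi\approx0.49$.

*Example 1.* There is one outlier, $\lambda_1=-10^{-3}$, of weight $w_1=1/799$. Theorem 1 reduces to

$$\|r_m\|^2\asymp\rho^{2m}\,\frac{1+v_1e^{2mg(\lambda_1)}}{1+v_1e^{2mg(\lambda_1)-2g(0,\lambda_1)}}.$$

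Corollary 2 gives one plateau, of height $\sqrt{w_1}$, from $t_0\approx18$ to $t_0'\approx61$. This is consistent with the long stagnation reported in [16], where step 70 is used as a point after the outlier has been found.

*Example 2.* The outliers are $-0.1$, $-0.2$ and $-0.3$, each of weight $1/801$. With $\gamma=0$, the steps in Corollary 1 are $m_j\approx65$, $66$ and $61$. The change of rate is reported in [16] at about step 70.

## References

1. N. I. Akhiezer. *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver and Boyd, Edinburgh, 1965.
2. O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48:499–523, 1986.
3. B. Beckermann and T. Helart. On the sharpness of the weighted Bernstein–Walsh inequality, with applications to the superlinear convergence of conjugate gradients. arXiv:1707.07871, 2017.
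4. B. Beckermann and A. B. J. Kuijlaars. Superlinear convergence of conjugate gradients. *SIAM Journal on Numerical Analysis*, 39:300–329, 2001.
5. J. S. Christiansen, B. Simon, and M. Zinchenko. Finite gap Jacobi matrices, II. The Szegő class. *Constructive Approximation*, 33:365–403, 2011.
6. X. Ding and T. Trogdon. A Riemann–Hilbert approach to the perturbation theory for orthogonal polynomials: applications to numerical linear algebra and random matrix theory. *International Mathematics Research Notices*, 2024.
7. T. A. Driscoll, K.-C. Toh, and L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 40:547–578, 1998.
8. J. D. Fay. *Theta Functions on Riemann Surfaces*. Lecture Notes in Mathematics 352. Springer, Berlin, 1973.
9. G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Second edition, Cambridge University Press, 1952.
10. R. Hunt, B. Muckenhoupt, and R. Wheeden. Weighted norm inequalities for the conjugate function and Hilbert transform. *Transactions of the American Mathematical Society*, 176:227–251, 1973.
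11. C. C. Paige, B. N. Parlett, and H. A. van der Vorst. Approximate solutions and eigenvalue bounds from Krylov subspaces. *Numerical Linear Algebra with Applications*, 2:115–134, 1995.
12. C. C. Paige and M. A. Saunders. Solution of sparse indefinite systems of linear equations. *SIAM Journal on Numerical Analysis*, 12:617–629, 1975.
13. F. Peherstorfer, A. Volberg, and P. Yuditskii. CMV matrices with asymptotically constant coefficients. Szegő–Blaschke class, scattering theory. *Journal of Functional Analysis*, 256:2157–2210, 2009.
14. F. Peherstorfer and P. Yuditskii. Asymptotic behavior of polynomials orthonormal on a homogeneous set. *Journal d'Analyse Mathématique*, 89:113–154, 2003.
15. V. Simoncini and D. B. Szyld. On the occurrence of superlinear convergence of exact and inexact Krylov subspace methods. *SIAM Review*, 47:247–272, 2005.
16. V. Simoncini and D. B. Szyld. On the superlinear convergence of MINRES. In *Numerical Mathematics and Advanced Applications 2011*. Springer, Berlin, 2013.
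17. G. Teschl. *Jacobi Operators and Completely Integrable Nonlinear Lattices*. American Mathematical Society, Providence, 2000.
18. A. van der Sluis and H. A. van der Vorst. The rate of convergence of conjugate gradients. *Numerische Mathematik*, 48:543–560, 1986.
19. H. Widom. Extremal polynomials associated with a system of curves in the complex plane. *Advances in Mathematics*, 3:127–232, 1969.
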